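# Diophantine Universality of Schrödinger Control on Resonant Metric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which arithmetic conditions can decide internal exact controllability of the free Schrödinger equation on a compact metric graph with rationally dependent lengths. Let $P$ be a nonzero integer Laurent polynomial in $r$ variables with $P(1,\dots,1)=0$. We construct a graph and a control region, with lengths integer affine in $\alpha\in[0,1]^r$, that is exactly controllable if and only if
$$\inf_{q\ge1}\big(\operatorname{dist}(q\alpha,\mathbb Z^r)+q\,|P(e^{2\pi iq\alpha})|\big)>0 .$$
For $\alpha\notin\mathbb Q^r$, the same expression determines the finite-frequency observation level up to constants.

When the lengths span a rational space of dimension at most two, we classify the controllable metrics on every graph by a first-order test and a bad approximability condition. This classification fails in dimension three. In that dimension, the controllable members of an explicit family of four-edge graphs are precisely the counterexamples to Littlewood's conjecture.

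## 1. Introduction

The Graph Geometric Control Condition (GGCC) of Ammari, Duca, Joly and Le Balc'h [1] requires the control region to meet every cycle and every path between exterior vertices. It implies exact controllability of the Schrödinger equation. Nguyen [15] proved the converse for rationally independent lengths. His obstruction is regular arithmetic accessibility (RAC): the closure $H_\ell$ of the phase flow $k\mapsto[k\ell]$ contains a simple secular point whose eigenfunction lives on an uncontrolled cycle or path. Singular secular points, and hence the classification of the exceptional metrics, are left aside in [15].

At a singular point, it is no longer enough to know which phases are accessible. Two well-observed eigenfunctions can cancel on the control region, and the cancellation lasts for a time inverse to their eigenvalue gap. Controllability then depends on how fast the flow approaches the phases where that gap closes. We therefore ask: *which Diophantine conditions arise in this way?*

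Our first result is a universality theorem: the gap can be made to follow any prescribed integer trigonometric polynomial vanishing at the origin. Our second result shows that the phenomenon needs no elaborate graph, since a circle with two tails already encodes Littlewood's problem. Our third result locates the threshold. For $\dim H_\ell\le2$ only first-order splitting matters, and a complete classification follows.

### 1.1. Main results

Let $\mathcal G$ be a finite compact connected metric graph with edge set $\mathcal E$ and length vector $\ell$. Let $A=-\Delta_{\mathcal G,\ell}$, with Kirchhoff conditions at interior vertices and Dirichlet or Neumann conditions at exterior ones. For a nonempty open subset $\omega$ of the edge interiors, consider
$$i\partial_ty=Ay+\mathbf 1_\omega h .$$
We write $\|\cdot\|$ and $\|\cdot\|_\omega$ for the norms of $L^2(\mathcal G)$ and $L^2(\omega)$. The truncated observation level of [15] is
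$$\mathfrak o_T(\Lambda)=\inf\Big\{\int_0^T\|e^{-itA}z\|_\omega^2\,dt:\ z=\mathbf 1_{[0,\Lambda]}(A)z,\ \|z\|=1\Big\}.$$
Exact controllability in time $T$ is equivalent to $\inf_\Lambda\mathfrak o_T(\Lambda)>0$. By Proposition 2.2 this does not depend on $T>0$, so we simply say *controllable*.

Let $\langle x\rangle$ denote the sup-norm distance from $x$ to the integer lattice, and put $\Lambda_Q=\pi^2(Q+\frac12)^2$. The letters $q$ and $Q$ denote positive integers.

**Theorem 1.1 (Diophantine universality).** *Let $0\ne P\in\mathbb Z[z_1^{\pm1},\dots,z_r^{\pm1}]$ satisfy $P(1,\dots,1)=0$. There are a connected graph with Neumann exterior vertices, a simple cycle $K$ in it, and lengths*
$$\ell_e=N_e+m_e\cdot\alpha>0\qquad(N_e\in\mathbb N,\ m_e\in\mathbb Z^r,\ \alpha\in[0,1]^r)$$
*with the following property. Let $\omega$ meet exactly the edges outside $K$, and set*
$$d(q)=\langle q\alpha\rangle+q\,|P(e^{2\pi iq\alpha_1},\dots,e^{2\pi iq\alpha_r})| .$$
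*Then the equation is controllable if and only if $\inf_qd(q)>0$. If $\alpha\notin\mathbb Q^r$, then for every $T>0$,*
$$\mathfrak o_T(\Lambda_Q)\asymp\min_{q\le Q}d(q)^2,\tag{1.1}$$
*with constants independent of $Q$.*

**Corollary 1.2 (Prescribed controllability sets).** *Each of the following sets is exactly the set of controllable parameters $\alpha\in[0,1]^r$ of such a family:*

1. *$\{\alpha:\inf_q q\langle q\alpha_1\rangle\cdots\langle q\alpha_r\rangle>0\}$;*
2. *$\{\alpha:\inf_q q\max_j\langle q\alpha_j\rangle^{2n_j}>0\}$, for any positive integers $n_j$.*

*When all $n_j=1$, the second set consists of the badly approximable pairs if $r=2$, and its complement has Hausdorff dimension $2(r+1)/3$ if $r\ge3$.*

**Theorem 1.3 (A four-edge Littlewood graph).** *Let $\alpha,\beta\in(0,1)$. On a circle of length $2$, take two points at distance $\alpha$ and attach tails of lengths $\beta$ and $1-\beta$ with Neumann ends. Let $\omega$ meet both tails and avoid the circle. The equation is controllable if and only if*
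$$\inf_q\,q\langle q\alpha\rangle\langle q\beta\rangle>0 .$$
*For irrational $\alpha$, (1.1) holds with $d(q)=\langle q\alpha\rangle(1+q\langle q\beta\rangle)$.*

*For almost every $(\alpha,\beta)$ and all $T,\varepsilon>0$, we have $\mathfrak o_T(\Lambda)\gtrsim(\log\Lambda)^{-4-\varepsilon}$ for $\Lambda\ge2$, and $\mathfrak o_T(\Lambda)\lesssim(\log\Lambda)^{-4}$ along a sequence $\Lambda\to\infty$.*

Littlewood's conjecture is thus equivalent to the statement that no member of this family is controllable.

For the last result, let $r_\ell=\dim H_\ell$, which is the dimension of the rational span of the lengths. Let $\Sigma_\ell\subset H_\ell$ be the set of secular phases that carry a state vanishing on $\omega$. Such a phase is *split* if it passes the finite-dimensional test in Definition 6.1.

**Theorem 1.4 (Classification in orbit dimension at most two).** *Let $(\mathcal G,\omega)$ be arbitrary.*

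1. *If every point of $\Sigma_\ell$ is split, then $\Sigma_\ell$ is finite, and controllability is equivalent to*
$$[k\ell]\notin\Sigma_\ell\ \text{ for all }k>0,\qquad \liminf_{k\to\infty}k\operatorname{dist}([k\ell],\Sigma_\ell)>0.\tag{1.2}$$
*Here the distance to the empty set is $+\infty$.*
2. *If $r_\ell\le2$ and some point of $\Sigma_\ell$ is not split, the equation is not controllable.*
3. *There is a controllable example with $r_\ell=3$ in which some point of $\Sigma_\ell$ is not split.*

### 1.2. Related work

**Graph control and exceptional metrics.** The closest earlier result is [1, Theorem 1.11]. It treats a symmetric four-edge Dirichlet star with two distinct lengths, controlled on one edge of each length. That star is controllable in some time exactly when the ratio of the lengths is badly approximable, and the cancellation described above is already present there. Diophantine conditions for star and tree networks are developed by Dáger and Zuazua [8]. Simultaneous approximation also governs the cost of point-source control of waves on the line [2].

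**Scarring and accessibility.** Colin de Verdière [7] classified the minimal supports of semiclassical measures for generic metrics. Nguyen [15] introduced RAC and, under an additional Diophantine hypothesis, derived a polynomial upper bound for $\mathfrak o_T$ along a sequence. We use his observation level, orbit-closure torus and secular notation.

**Resolvent tests and nonharmonic Fourier series.** We rely on the resolvent criterion of Miller [13] and on the generalized Ingham theorem of [3, 4]. Theorems of this type are applied to Schrödinger networks in [8]. Independence of the control time, which [1, Section 7.2] leaves open for the star, is a direct consequence of [3, 4].

**Littlewood's problem.** The conjecture asserts that $\liminf q\langle q\alpha\rangle\langle q\beta\rangle=0$ for all real $\alpha,\beta$. It remains open; see [14]. It holds for pairs in a cubic field [6], and its exceptional set has Hausdorff dimension zero [9]. Through Theorem 1.3, both facts become noncontrollability results.

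**Positioning of the present work.** Our construction borrows the ladder networks of classical circuit synthesis. Writing a diagonal matrix as a product of shears is the idea of Whitehead's lemma, and obtaining products from sums and Möbius maps is the idea of Hua's identity. The new step is to perform these operations exactly, with Kirchhoff trees of integer affine lengths, while controlling all quasimodes. This yields an arbitrary polynomial in place of the single linear condition of [1], and a two-sided estimate at all frequencies.

## 2. Metric-graph and observability preliminaries

Implied constants may depend on $\mathcal G,\ell,\omega,T$, but never on a frequency. An edge is *observed* if it meets $\omega$.

For $k\ge1$, let $\mathcal S_k$ be the space of functions solving $-f''=k^2f$ on each edge, with no vertex conditions imposed. The *Cauchy data* $(f,f'/k)^{\mathsf T}$ are transported along an edge of phase $\phi=k\ell_e$ by
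$$R(\phi)=\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}.$$
Their norm is constant on the edge, and we call it the *amplitude*. It is comparable to the $L^2$ norm of $f$ on any fixed subinterval, uniformly in $k\ge1$.

The *defect* $\delta(f)$ is the sum of the absolute errors in all vertex conditions, with derivatives divided by $k$. Define
$$\mathfrak h(k)=\min_{f\in\mathcal S_k,\ \|f\|=1}\big(k\,\delta(f)+\|f\|_\omega\big),\qquad
\mathfrak r(\lambda)=\inf_{f\in D(A),\ \|f\|=1}\big(\|(A-\lambda)f\|+\|f\|_\omega\big).$$

**Lemma 2.1 (Finite-dimensional reduction).** *For $k\ge1$, we have $\min(1,\mathfrak r(k^2))\asymp\min(1,\mathfrak h(k))$.*

*Proof.* Given $f\in D(A)$, let $\tilde f\in\mathcal S_k$ have the same Cauchy data at the initial point of each edge. Duhamel's formula gives
$$\sup\big(|f-\tilde f|+k^{-1}|f'-\tilde f'|\big)\lesssim k^{-1}\|(A-k^2)f\|.\tag{2.1}$$
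In particular $k\delta(\tilde f)\lesssim\|(A-k^2)f\|$, which proves one inequality.

Conversely, let $\tilde f\in\mathcal S_k$. Choose Cauchy data of size $O(\delta(\tilde f))$ at the edge ends whose subtraction restores the vertex conditions. Extend each as a free solution, multiply it by a fixed cutoff equal to one near its end, and subtract. The result $f\in D(A)$ satisfies $\|f-\tilde f\|\lesssim\delta(\tilde f)$ and $\|(A-k^2)f\|\lesssim k\delta(\tilde f)$. ∎

Let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues. The Weyl law has bounded remainder [5], so $\sqrt{\lambda_{n+M}}-\sqrt{\lambda_n}\ge1$ for some $M$ and all $n$. Hence $\lambda_{n+M}-\lambda_n\ge1$, and the upper Beurling density $D^+$ of $(\lambda_n)$ is zero.

A *cluster* $J=\{\nu_1<\dots<\nu_m\}$ is a maximal string of eigenvalues with consecutive gaps less than $1/M$. It has at most $M$ elements and diameter less than one.

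For a sequence with this gap condition, the generalized Ingham theorem [3, 4] states the following. The divided differences of $\lambda\mapsto e^{-i\lambda t}$ at $\nu_1,\dots,\nu_j$, over all $j\le m$ and all clusters, form a Riesz sequence in $L^2(0,T)$ whenever $T>2\pi D^+$.

Let $z$ be a finite sum of eigenfunctions, with cluster components $z_J$. Expand $e^{-itA}z_J$ by Newton's interpolation formula, apply the theorem at each point of $\omega$, and integrate. For every $T>0$, this gives
$$\int_0^T\|e^{-itA}z\|_\omega^2\,dt\asymp\sum_J\sum_{j=0}^{m}\big\|(A-\nu_1)\cdots(A-\nu_j)z_J\big\|_\omega^2 .\tag{2.2}$$
The term $j=m$ vanishes and is included for convenience.

**Proposition 2.2 (Controllability criterion).** *Exact controllability does not depend on $T>0$. It holds if and only if no eigenfunction vanishes on $\omega$ and $\liminf_{k\to\infty}\mathfrak h(k)>0$.*

*Proof.* The right side of (2.2) is independent of $T$. By [13, Theorem 5.1], observability in some time is equivalent to $\inf_{\lambda\in\mathbb R}\mathfrak r(\lambda)>0$. The function $\mathfrak r$ is continuous and satisfies $\mathfrak r(\lambda)\ge-\lambda$. Since the resolvent is compact, $\mathfrak r(\lambda)=0$ exactly when an eigenfunction at $\lambda$ vanishes on $\omega$. Now apply Lemma 2.1. ∎

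## 3. Observation levels for one uncontrolled cycle

In this section we assume that:

- the unobserved edges form a simple cycle $K$;
- every vertex of $K$ meets an observed edge;
- some edge of $K$ has length at most one.

**Lemma 3.1 (Shape of weakly observed states).** *For $f\in\mathcal S_k$, the Cauchy data $(u,p)$ at either end of any edge of $K$ satisfy*
$$|u|\lesssim\delta(f)+\|f\|_\omega,\qquad \|f\|\lesssim\delta(f)+\|f\|_\omega+|p|.\tag{3.1}$$
*If $\|f\|=1$ and $\eta=k\delta(f)+\|f\|_\omega$ is small, then $|p|\asymp1$, and $|\sin k\ell_e|\lesssim\eta$ for every $e\subset K$.*

*Proof.* Continuity with an observed edge bounds $u$. By the vertex conditions, the amplitudes on consecutive edges of $K$ differ by $O(\delta(f)+\|f\|_\omega)$. This gives the second bound. The last assertion follows from $f(\ell_e)=u\cos k\ell_e+p\sin k\ell_e$. ∎

The same argument shows that an eigenfunction vanishing on $\omega$ has $k\ell_e\in\pi\mathbb N$ on all of $K$. In particular its frequency satisfies $k\ge\pi$.

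**Proposition 3.2 (Two-sided observation law).** *Suppose that $d:\mathbb N\to[0,\infty)$ has the following properties.*

- *(H1) Whenever $\mathfrak h(k)$ is sufficiently small, some $q\ge1$ satisfies $|k-\pi q|+d(q)\lesssim\mathfrak h(k)$.*
- *(H2) For all $q$, $\min(1,\mathfrak h(\pi q))\lesssim d(q)$.*

*Then the equation is controllable if and only if $\inf d>0$. If $d$ never vanishes, then (1.1) holds.*

*Proof.* If $d(q)=0$ for some $q$, then (H2) gives an eigenfunction vanishing on $\omega$. Otherwise (H1) excludes such eigenfunctions, and it suffices to prove (1.1).

*Upper bound.* Fix $q\le Q$ and put $\lambda=\pi^2q^2$. Since $\mathfrak o_T\le T$, we may assume that $d(q)$ is small. By (H2) and Lemma 2.1, there is a unit vector $f\in D(A)$ with $\|(A-\lambda)f\|+\|f\|_\omega\lesssim d(q)$.

Its projection $z=\mathbf 1_{[\lambda-1,\lambda+1]}(A)f$ has spectrum below $\Lambda_Q$ and satisfies $\|f-z\|\lesssim d(q)$. Therefore $\|z\|\asymp1$, and
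$$\|e^{-itA}z\|_\omega\le\|z\|_\omega+t\|(A-\lambda)z\|\lesssim d(q)\qquad(0\le t\le T).$$

*Lower bound.* Let $z$ be a unit vector with spectrum in $J\cap[0,\Lambda_Q]$. By (2.2), it suffices to bound its contribution to the right side from below by $c\min_{q\le Q}d(q)^2$. On each fixed cluster that contribution is positive definite, because no eigenfunction vanishes on $\omega$. We may thus assume that $k=\sqrt{\nu_1}$ is large.

Let $\varphi(f)=f'(0)/k$ on a fixed edge of $K$. For $f$ in the spectral subspace of $J$, combine (2.1) with (3.1) and absorb the error $O(\|f\|/k)$. This yields
$$|\varphi(f)|\lesssim\|f\|\lesssim\|f\|_\omega+|\varphi(f)|.\tag{3.2}$$

Put $B=A-\nu_1$ and $\eta=\|z\|_\omega+\|Bz\|_\omega$. The contribution of $z$ is at least $\eta^2/2$, so we may assume that $\eta$ is small. Then $|\varphi(z)|\asymp1$, and $\sigma=\varphi(Bz)/\varphi(z)$ is bounded. Since $\varphi((B-\sigma)z)=0$, (3.2) gives $\|(B-\sigma)z\|\lesssim\eta$.

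This norm is minimized over complex $\sigma$ by $\sigma=(Bz,z)$. Hence $\mathfrak r(\lambda)\lesssim\eta$ for $\lambda=(Az,z)\le\Lambda_Q$. Lemma 2.1 and (H1) provide $q$ with $d(q)\lesssim\eta$ and $|\sqrt\lambda-\pi q|<1$. The last inequality forces $q\le Q$. ∎

## 4. Ladder synthesis and Diophantine universality

### 4.1. Trees and ladders

Give each edge a *label* $m_e\in\mathbb Z^r$. In this subsection its phase is $m_e\cdot\xi$, and all functions are analytic germs at $\xi=0\in\mathbb R^r$.

Consider a rooted tree with Neumann leaves and small phases. For each root value $u$, there is a unique solution that is continuous at the root and satisfies all other vertex conditions. The sum of its normalized derivatives leaving the root is $Yu$, where the *admittance* $Y$ is given recursively by
$$Y=\sum\frac{Y'+\tan\phi}{1-Y'\tan\phi}.\tag{4.1}$$
The sum runs over the edges at the root. Here $\phi$ is the phase of the edge and $Y'$ is the admittance of the subtree beyond it, with $Y'=0$ at a leaf.

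The same induction applies whenever all phases are close to $\pi\mathbb Z$. If the conditions hold with errors at most $\epsilon$, it shows that the derivative sum is $Yu+O(\epsilon)$ and that all amplitudes are $O(|u|+\epsilon)$.

Let $\mathcal Y$ be the set of admittances of labelled trees. Joining roots adds admittances, and negating all labels changes their sign. Thus $\mathcal Y$ is an additive group containing every $\tan(m\cdot\xi)$.

A *ladder* is a path, called its *spine*, whose labels lie in $2\mathbb Z^r$ and whose vertices may carry rooted trees. Put
$$S(Y)=\begin{pmatrix}1&0\\-Y&1\end{pmatrix},\qquad E(s)=\begin{pmatrix}1&s\\0&1\end{pmatrix}.$$
Passing a tree multiplies the Cauchy data on the spine by $S(Y)$. The transfer matrices of ladders form a group $\mathcal W$: products come from concatenation, and inverses come from reversing the order and negating all labels.

A ladder terminated by a tree is itself a rooted tree. Consequently,
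$$W\in\mathcal W,\quad Y'\in\mathcal Y,\quad W\binom1Y\parallel\binom1{Y'}\quad\Longrightarrow\quad Y\in\mathcal Y.\tag{4.2}$$

**Lemma 4.1 (Shears and diagonal ladders).** *Let $m\in\mathbb Z^r$, $s=\sin(2m\cdot\xi)$, $Y\in\mathcal Y$ and $\mu=1-2sY$. Then*
$$E(s)\in\mathcal W,\qquad \operatorname{diag}(\mu^{-1},\mu)\in\mathcal W,\qquad 4\mu^{-1}\mathcal Y\subset\mathcal Y .$$

*Proof.* With $t=\tan(m\cdot\xi)$, direct multiplication gives
$$E(s)=S(-t)\,R(2m\cdot\xi)\,S(-t).$$
Since $E(2s)(1,Y/\mu)^{\mathsf T}=\mu^{-1}(1,Y)^{\mathsf T}$, (4.2) gives $Y/\mu\in\mathcal Y$. Hence
$$W_0=E(s)\,S(-Y/\mu)\,E(-2s)\,S(Y)\,E(s)\in\mathcal W .$$
Its five factors act successively as
$$\binom01\mapsto\binom s1\mapsto\binom s{1-sY}\mapsto\binom{-s\mu}{1-sY}\mapsto\binom{-s\mu}{\mu}\mapsto\binom0\mu .$$
As $W_0=I$ at $\xi=0$, there is a unique germ $Y_0$ with $W_0(1,Y_0)^{\mathsf T}\parallel(1,0)^{\mathsf T}$. It belongs to $\mathcal Y$ by (4.2). The matrix $W_0S(-Y_0)$ preserves both coordinate axes and has determinant one, so it equals $\operatorname{diag}(\mu^{-1},\mu)$.

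Let $Y'\in\mathcal Y$. Applying (4.2) to this diagonal matrix and its inverse gives $\mu^{\pm2}Y'\in\mathcal Y$. Replacing $Y$ by $-Y$ gives $(1+2sY)^2Y'\in\mathcal Y$, and subtracting $\mu^2Y'$ gives $8sYY'\in\mathcal Y$. Therefore $4\mu Y'=4Y'-8sYY'\in\mathcal Y$. Multiplication by $\mu^{-2}$ finishes the proof. ∎

Write $P=\sum_{j=1}^nc_j(z^{m_j}-1)$ with nonzero integers $c_j$. Put $s_j=\sin(2m_j\cdot\xi)$ and $t_j=\tan(m_j\cdot\xi)$. Since $s_jt_j=1-\cos(2m_j\cdot\xi)$, we have
$$P(e^{2i\xi})=F+iG,\qquad F=-\sum_jc_js_jt_j,\qquad G=\sum_jc_js_j .$$

**Proposition 4.2 (Exact synthesis).** *With $\mu=1+2\cdot4^nF$, both $E(G)$ and $\operatorname{diag}(\mu^{-1},\mu)$ belong to $\mathcal W$.*

*Proof.* First, $E(G)=\prod_jE(s_j)^{c_j}$. Next, set
$$\rho_j=1-2\cdot4^n\sum_{i\le j}c_is_it_i,\qquad Y_j=\frac{4^nc_jt_j}{\rho_{j-1}},\qquad \mu_j=1-2s_jY_j=\frac{\rho_j}{\rho_{j-1}} .$$
Suppose that $Y_1,\dots,Y_{j-1}\in\mathcal Y$. Since $\rho_{j-1}=\mu_1\cdots\mu_{j-1}$, applying the last assertion of Lemma 4.1 a total of $j-1$ times gives $Y_j\in\mathcal Y$. By induction, every $\operatorname{diag}(\mu_j^{-1},\mu_j)$ lies in $\mathcal W$. Their product is the required matrix, because $\rho_n=\mu$. ∎

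### 4.2. The graph

Form the cycle $K$ by concatenating, in this order:

1. the spine of the ladder for $E(G)$, running from a vertex $v$ to a vertex $w$;
2. the spine of its inverse ladder;
3. the spine of the ladder for $\operatorname{diag}(\mu^{-1},\mu)$;
4. *marker* edges of lengths $1,1,2+\alpha_1,2-\alpha_1,\dots,2+\alpha_r,2-\alpha_r$.

The ladders keep their trees. Each edge of a ladder, including the edges of its trees, receives length $N_e+m_e\cdot\alpha$, where $N_e$ is even and exceeds the $\ell^1$ norm of $m_e$. Attach one more pendant edge of length $2$ at every vertex of $K$. Finally, join $v$ to $w$ by a *chord* of length $2$. The assumptions of Section 3 hold.

For $k=\pi q+\tau$, choose $\mathbf b\in\mathbb Z^r$ nearest to $q\alpha$ and put $\xi=\pi(q\alpha-\mathbf b)$. Then $|\xi|\asymp\langle q\alpha\rangle$, and
$$k\ell_e=\pi(qN_e+m_e\cdot\mathbf b)+m_e\cdot\xi+\tau\ell_e .$$
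The first term lies in $2\pi\mathbb Z$ on the spines and on the chord. On the markers it contributes signs that cancel in pairs. It does not affect (4.1).

It follows that the transfer matrix around $K$, including the trees but ignoring the chord, is an analytic function $\mathcal M(\xi,\tau)$ near the origin. It satisfies
$$\mathcal M(\xi,\tau)=\begin{pmatrix}\mu^{-1}&0\\0&\mu\end{pmatrix}+\tau\begin{pmatrix}0&L_K\\-L'&0\end{pmatrix}+O\big(|\tau|(|\xi|+|\tau|)\big).\tag{4.3}$$
Here $L_K$ is the length of $K$, and $L'$ is the total length without the chord. The linear term is obtained by differentiating the factors at the origin, where each is the identity once the signs are removed.

### 4.3. Proof of universality

*Proof of Theorem 1.1.* If $\alpha\notin\mathbb Q^r$, then $d$ never vanishes. By Proposition 3.2, it remains to verify (H1) and (H2).

*Property (H1).* Let $f$ attain a small value $\eta=\mathfrak h(k)$, and put $\epsilon=\delta(f)\le\eta/k$. Applying Lemma 3.1 to the markers gives $k=\pi q+\tau$ with $q\ge1$ and
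$$|\tau|+|\xi|\lesssim\eta .$$
The Cauchy data $y=(u,p)^{\mathsf T}$ arriving at $v$ along $K$ satisfy $|u|\lesssim\eta$ and $|p|\asymp1$.

Let $\gamma=O(\eta)$ be the normalized derivative entering the chord at $v$. The chord has transfer matrix $R(2\tau)$, so its Cauchy data at $w$ are $(u,\gamma)+O(\epsilon+\eta|\tau|)$.

The first ladder, with its added pendant edges, has transfer matrix $W_1=E(G)+O(|\tau|)$. Taking the chord into account, the data after that ladder are
$$W_1\Big(y-\binom0\gamma\Big)+\binom0\gamma+O(\epsilon+\eta|\tau|)=W_1y+O(\epsilon+\eta|\tau|+\eta|G|).\tag{4.4}$$
The first component is $u+Gp+O(\epsilon+|\tau|+\eta|G|)$. Continuity with the chord at $w$ therefore implies
$$|G|\lesssim\epsilon+|\tau| .$$

Propagating (4.4) back to $v$ gives $(\mathcal M-I)y=O(\epsilon+\eta|\tau|)$. By (4.3), the two components read
$$(\mu^{-1}-1)u+\tau L_Kp=O(\epsilon+\eta|\tau|),\qquad(\mu-1)p=O(\epsilon+\eta|\tau|).$$
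For small $\eta$, these yield $|\tau|\lesssim\epsilon+\eta|F|$ and $|F|\lesssim\epsilon+\eta|\tau|$. Hence
$$|\tau|+|F|+|G|\lesssim\epsilon\le\eta/k.\tag{4.5}$$
Since $P(e^{2\pi iq\alpha})=F+iG$, we obtain $d(q)\lesssim\eta$.

*Property (H2).* We may assume that $\langle q\alpha\rangle$ is small. Take $k=\pi q$ and start at $v$ with data $(0,1)$. Propagate once around $K$, use the exact solution on every tree, and set $f=0$ on the chord.

There are only two defects: a continuity error $|G|$ at $w$, and a Kirchhoff error $|\mu-1|$ at $v$. Every transfer factor is $\pm I+O(|\xi|)$, so all vertex values on $K$ are $O(|\xi|)$. Thus
$$\|f\|\asymp1,\qquad\|f\|_\omega\lesssim\langle q\alpha\rangle,\qquad\delta(f)\lesssim|P(e^{2\pi iq\alpha})|.\tag{4.6}$$
This proves (H2). ∎

*Proof of Corollary 1.2.* For the first set, take $P=\prod_j(z_j-1)$. Then
$$d(q)\asymp\langle q\alpha\rangle+g(q),\qquad g(q)=q\prod_j\langle q\alpha_j\rangle .$$
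We must show that $\inf g=0$ implies $\inf d=0$. Given positive integers $q$ and $N$, Dirichlet's principle provides $1\le j\le N^r$ with $\langle jq\alpha\rangle\le1/N$. Since $g(jq)\le j^{r+1}g(q)$,
$$d(jq)\lesssim N^{-1}+N^{r(r+1)}g(q).\tag{4.7}$$
Take the infimum over $q$, and then let $N\to\infty$.

For the second set, take $P=\sum_j(2-z_j-z_j^{-1})^{n_j}$. Then $|P(e^{2\pi iq\alpha})|\asymp\max_j\langle q\alpha_j\rangle^{2n_j}$. Smallness of $q|P|$ already forces smallness of $\langle q\alpha\rangle$, which gives the stated criterion.

For the dimension, let $W(\nu)$ be the set of $\alpha$ with $\langle q\alpha\rangle<q^{-\nu}$ for infinitely many $q$. Jarník's theorem [12] gives $\dim W(\nu)=(r+1)/(\nu+1)$ for $\nu>1/r$. When all $n_j=1$, the noncontrollable set lies in $W(1/2)$ and contains $W(\nu)$ for every $\nu>1/2$. ∎

**Remark 4.3 (Absence of scars).** Suppose that $P(e^{2\pi iq\alpha})\ne0$ for all $q$. Then (4.5) with $\epsilon=0$ shows that all normalized eigenfunctions have mass bounded below on $\omega$. Any loss of controllability then occurs without a scar sequence, regular or singular.

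## 5. A four-edge graph and Littlewood's problem

*Proof of Theorem 1.3.* We verify (H1) and (H2) for $d(q)=\langle q\alpha\rangle(1+q\langle q\beta\rangle)$. Let the tails of lengths $\beta$ and $1-\beta$ be attached at $v$ and $w$, respectively.

*Property (H1).* Let $f$ attain a small value $\eta=\mathfrak h(k)$, and put $\epsilon=\delta(f)$. On the arc of length $\alpha$, let $y=(u_v,p)^{\mathsf T}$ be the data at $v$ and let $u_w$ be the value at $w$. Let $\gamma_v,\gamma_w$ be the normalized derivatives entering the tails. By Lemma 3.1, $|p|\asymp1$, while $u_v,u_w,\gamma_v,\gamma_w$ and $\sin k\alpha$ are all $O(\eta)$.

One circuit of the circle gives
$$(R(2k)-I)y=\gamma_wR(k(2-\alpha))\binom01+\gamma_v\binom01+O(\epsilon).\tag{5.1}$$
The left side has norm $2|\sin k|\,|y|$. Thus $k=\pi q+\tau$ with $q\ge1$ and $|\tau|\lesssim\eta$. Put
$$\psi=\pi q\alpha,\qquad\chi=\pi q\beta,\qquad\Gamma=|\sin\psi\sin\chi|,\qquad\epsilon'=\epsilon+\eta|\tau| .$$
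We have $|\sin\psi|\lesssim\eta$. The two components of (5.1) become
$$2\tau p+\gamma_w\sin\psi=O(\epsilon'),\qquad\gamma_v+\gamma_w\cos\psi=O(\epsilon').\tag{5.2}$$
The Neumann conditions give
$$u_v\sin\chi-\gamma_v\cos\chi=O(\epsilon'),\qquad u_w\sin\chi+\gamma_w\cos\chi=O(\epsilon').\tag{5.3}$$

Since $1\le|\cos\chi|+|\sin\chi|$, (5.3) implies $|\gamma_w|\lesssim\eta|\sin\chi|+\epsilon'$. Then (5.2) implies $|\tau|\lesssim\epsilon+\eta\Gamma$.

Transport along the first arc gives $u_w=u_v\cos\psi+p\sin\psi+O(|\tau|)$. Multiply by $\sin\chi$, and use first (5.3) and then (5.2):
$$\begin{aligned}p\sin\psi\sin\chi&=-(\gamma_w+\gamma_v\cos\psi)\cos\chi+O(\epsilon+|\tau|)\\&=-\gamma_w\sin^2\psi\cos\chi+O(\epsilon+|\tau|).\end{aligned}$$
Hence $\Gamma\lesssim\epsilon+\eta\Gamma$, so $\Gamma\lesssim\epsilon\le\eta/k$. Together with $|\sin\psi|\lesssim\eta$, this gives $d(q)\lesssim\eta$.

*Property (H2).* At $k=\pi q$, take $f=\sin kx$ on the circle, with $x=0$ at $v$, and take $f=0$ on the tail at $v$. On the other tail, with $x=0$ at $w$, take
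$$f(x)=\sin\psi\,\cos\big(k(1-\beta)\big)\cos\big(k(1-\beta-x)\big).$$
The only defects occur at $w$. They equal $|\sin\psi|\sin^2\chi$ and $|\sin\psi\sin\chi\cos\chi|$, and both are at most $\Gamma$. Also $\|f\|\asymp1$ and $\|f\|_\omega\lesssim|\sin\psi|$. This proves (H2).

Proposition 3.2 now applies. The argument for (4.7) shows that $\inf d>0$ if and only if $\inf q\langle q\alpha\rangle\langle q\beta\rangle>0$.

*The logarithmic law.* Gallagher's theorem [10] concerns the inequality $\langle q\alpha\rangle\langle q\beta\rangle<\Psi(q)$ for decreasing $\Psi$. It has infinitely many solutions for almost every pair if $\sum\Psi(q)\log q$ diverges, and for almost no pair otherwise.

The convergence case gives $d(q)\gtrsim(\log(q+1))^{-2-\varepsilon/2}$ almost everywhere. With (1.1) and the monotonicity of $\mathfrak o_T$, this proves the lower bound.

The divergence case gives, almost everywhere, infinitely many $q$ with
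$$q\langle q\alpha\rangle\langle q\beta\rangle<(\log q)^{-2}.$$
For a given large $q$, the pairs that satisfy both this inequality and $q\langle q\beta\rangle\le1$ have measure $O\big(\log\log q/(q\log^2q)\big)$. These measures are summable. By the Borel–Cantelli lemma, almost every pair therefore has $d(q)\le2(\log q)^{-2}$ infinitely often. Taking $Q=q$ in (1.1) proves the upper bound. ∎

## 6. Singular accessibility in orbit dimension at most two

We return to an arbitrary pair $(\mathcal G,\omega)$ and use the bond formulation of [5, 15]. For $\xi\in\mathbb R^{\mathcal E}$, let $X_\xi$ multiply both directed bonds of $e$ by $\xi_e$. Put $U(\theta)=e^{iX_\theta}S_B$, where $S_B$ is the unitary vertex scattering matrix.

Parametrize $f\in\mathcal S_k$ by its vector $a$ of incoming bond amplitudes. Its outgoing amplitudes are $e^{-ikX_\ell}a$, and the vertex conditions require them to equal $S_Ba$. Thus $\delta(f)\asymp|(I-U(k\ell))a|$, and
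$$\mathfrak h(k)\asymp\min_{|a|=1}\big(k\,|(I-U(k\ell))a|+|a|_\omega\big),\tag{6.1}$$
where $|a|_\omega$ is the norm of the coordinates on observed edges.

Let $\Pi_\theta$ be the orthogonal projection onto $\ker(I-U(\theta))$. Let $N_0(\theta)$ consist of the vectors in this kernel with $|a|_\omega=0$. Then
$$\Sigma_\ell=\{\theta\in H_\ell:N_0(\theta)\ne0\}.$$
Denote the tangent space of $H_\ell$ by $V_\ell\subset\mathbb R^{\mathcal E}$.

**Definition 6.1 (Split phase).** A point $\theta\in\Sigma_\ell$ is *split* if $\Pi_\theta X_\xi a\ne0$ for all nonzero $\xi\in V_\ell$ and all nonzero $a\in N_0(\theta)$.

If the kernel is spanned by a single vector $a\in N_0(\theta)$, this requires the real linear form $\xi\mapsto(X_\xi a,a)$ to be injective on $V_\ell$. For $r_\ell\ge2$, split phases are therefore singular, and the phases supplied by RAC are never split.

**Lemma 6.2 (Linear splitting).** *Let $\theta_n\in H_\ell$ converge to a split point $\theta$, and let unit vectors $a_n$ converge to $a\in N_0(\theta)$. Then, for large $n$,*
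$$|(I-U(\theta_n))a_n|\gtrsim\operatorname{dist}(\theta_n,\theta).$$

*Proof.* Write $\theta_n=\theta+\xi_n$, where $\xi_n\to0$ in $V_\ell$. Unitarity gives $\Pi_\theta(I-U(\theta))=0$. Hence
$$\Pi_\theta(I-U(\theta_n))a_n=\Pi_\theta(I-e^{iX_{\xi_n}})U(\theta)a_n=-i\Pi_\theta X_{\xi_n}a+o(|\xi_n|).$$
The map $\xi\mapsto\Pi_\theta X_\xi a$ is injective on $V_\ell$, which proves the bound. ∎

*Proof of Theorem 1.4.* (1) The set $\Sigma_\ell$ is compact. Suppose that distinct points $\theta_n\in\Sigma_\ell$ converge to $\theta$. A subsequence of unit vectors $a_n\in N_0(\theta_n)$ then converges to an element of $N_0(\theta)$, contradicting Lemma 6.2. Thus $\Sigma_\ell$ is finite.

Eigenfunctions at frequency zero are constant. The first condition in (1.2) therefore says exactly that no eigenfunction vanishes on $\omega$. By (6.1), $\mathfrak h(k)\lesssim k\operatorname{dist}([k\ell],\Sigma_\ell)$, so (1.2) is necessary.

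Conversely, suppose that $k_n\to\infty$ and $\mathfrak h(k_n)\to0$. Along a subsequence, $[k_n\ell]\to\theta$, and the minimizers in (6.1) converge to a unit vector in $N_0(\theta)$. Lemma 6.2 gives $k_n\operatorname{dist}([k_n\ell],\theta)\to0$, contrary to (1.2). Proposition 2.2 concludes the argument.

(2) Choose $\theta\in\Sigma_\ell$ and nonzero $\xi\in V_\ell$, $a\in N_0(\theta)$ with $\Pi_\theta X_\xi a=0$. Since $(X_\ell a,a)>0$, the vectors $\xi$ and $\ell$ are independent. Hence $r_\ell=2$, and they form a basis of $V_\ell$.

The range of $I-U(\theta)$ is $\ker\Pi_\theta$, so we can solve $(I-U(\theta))b=iX_\xi a$. Then
$$(I-U(\theta+s\xi))(a+sb)=O(s^2),\qquad|a+sb|_\omega=O(|s|).\tag{6.2}$$

Identify $H_\ell$ with a standard two-torus. The first coordinate of the flow agrees with that of $\theta$ along an arithmetic progression of times. At those times, the second coordinate follows an irrational rotation. For irrational $\vartheta$ and any real $x$, there are infinitely many $n\ge1$ with $\langle n\vartheta-x\rangle<3/n$ [11, Theorem 440]. We thus obtain $k_n\to\infty$ with $\operatorname{dist}([k_n\ell],\theta)\lesssim1/k_n$.

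After changing $k_n$ by $O(1/k_n)$, we have $[k_n\ell]=\theta+s_n\xi$ with $|s_n|\lesssim1/k_n$. By (6.1) and (6.2),
$$\mathfrak h(k_n)\lesssim k_ns_n^2+|s_n|\longrightarrow0 .$$
The equation is not controllable.

(3) Take the second family in Corollary 1.2, with $r=2$, $n_1=n_2=1$ and $\alpha=(2^{1/3}-1,2^{2/3}-1)$. The numbers $1,\alpha_1,\alpha_2$ form a basis of a cubic field, so $\alpha$ is badly approximable [16, Chapter II]. The equation is therefore controllable, and $r_\ell=3$.

Choose $q_n$ with $\langle q_n\alpha\rangle\to0$. The states in (4.6) have observed mass tending to zero and defect $O(\langle q_n\alpha\rangle^2)$. Along a subsequence, their phases converge to some $\theta\in\Sigma_\ell$, and their normalized bond vectors converge to an element of $N_0(\theta)$.

The marker coordinates of $\theta$ lie in $\pi\mathbb Z$, so $\operatorname{dist}([\pi q_n\ell],\theta)\gtrsim\langle q_n\alpha\rangle>0$. If $\theta$ were split, Lemma 6.2 would give $\langle q_n\alpha\rangle^2\gtrsim\langle q_n\alpha\rangle$, which is impossible. ∎

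## 7. Discussion and scope

The change at orbit dimension three has a simple cause. In dimension two, the flow comes within $O(1/k)$ of every phase along a sequence of frequencies, and $1/k$ is the phase resolution of the Schrödinger evolution in fixed time. Splitting of second order is then too weak to give observability. In higher dimensions the flow can stay farther away, so higher-order terms matter. Theorem 1.1 shows that these terms can be prescribed.

The graph in Theorem 1.1 depends on $P$, and we have not tried to minimize its size. The constants in (1.1) depend on the metric, the control region and the time. We do not claim that every graph has a criterion given by a single polynomial $P$, and we do not treat potentials. Theorem 1.3 does not decide Littlewood's conjecture. It shows that an explicit list of the controllable metrics, even for a circle with two tails, would decide it.
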